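\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\ou}{\overline u}
\newcommand{\ov}{\overline v}
\newcommand{\oy}{\overline y}
\newcommand{\ow}{\overline w}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\step}[1]{\smallskip{\bf Step #1.}\ }
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Uniform second-order linear approximation of optimal control
problems for quasi-linear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare a tracking problem for a parabolic equation with
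state-dependent conductivity with the linear-quadratic (LQ) problem for
its linearization, the heat equation. The initial datum is small, and the
controls lie in a small ball of $L^p$ with $p>n+2$. For fixed weights,
radius and horizon, Liu, Wang and Zhang proved that the optimal pairs
differ by $O(\delta^{1+\theta})$, where $\delta$ is the size of the data
and $\theta<1$. They obtained order two for interior optimal controls.
For a control region of class $C^1$, we prove order two in the norm
defined by the cost, whether or not the constraint is active. The constant
is independent of the weights, the radius and the horizon $T\ge T_0$, the
control cost may vanish, and the target is any function in $L^4$. Under the
same assumptions, the LQ control is optimal for the quasi-linear problem up
to order four. For an arbitrary open control region, with fixed positive
weights, fixed horizon and small data, order two holds uniformly in the
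radius. Examples show that the order two and the exponent $4$ in $L^4$ are
sharp, and that uniformity in the weights can fail if the control region
has a cusp.
\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, LQ problem,
control constraint, cheap control, uniform error estimate

\medskip
\noindent{\bf AMS subject classifications}. 35K59, 49K20, 49K40, 49N10, 93C20.

\section{Introduction}

Temperature controllers are commonly designed on the heat equation, although
the conductivity of a real material varies with temperature. The design then
reduces to a linear-quadratic (LQ) problem. When accurate tracking is wanted,
the weight on the control is taken very small, and the actuator works at the
limit of its capacity. In this regime one needs an error bound for the linear
model which does not deteriorate with the weight or with the capacity. The
aim of this paper is to prove such a bound.

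Fix $T_0>0$, $n\in\mathbb N$ and $p>n+2$. Let $\Omega\subset\R^n$ be a bounded
domain with smooth boundary $\Gamma$, and let $\omega\ne\emptyset$ be open with
$\overline\omega\subset\Omega$. For $T\ge T_0$, write $Q=\Omega\times(0,T)$ and
$\Sigma=\Gamma\times(0,T)$. We study the controlled equation
\begin{equation}\label{NL}
\begin{cases}
y_t-\sum_{i,j=1}^n(a^{ij}(y)y_{x_i})_{x_j}+f(y)=\chi_\omega u&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $a^{ij},f\in C^2(\R)$, and the matrix $(a^{ij})$ is symmetric and
uniformly positive definite. As in \cite{LWZ}, we assume throughout that
$$
{\bf(H)}\qquad (a^{ij}(0))\text{ is the identity matrix, and }f(0)=f'(0)=0 .
$$
The linearization of \eqref{NL} at zero is then
\begin{equation}\label{LIN}
\begin{cases}
w_t-\Delta w=\chi_\omega v&\text{in }Q,\\
w=0&\text{on }\Sigma,\\
w(\cdot,0)=y_0&\text{in }\Omega.
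\end{cases}
\end{equation}

There are constants $\rho_1\in(0,1)$ and $C_1$, depending only on
$n,p,\Omega,a^{ij},f$ and $T_0$, with the following property (see the
Appendix). If $y_0\in W^{2,p}(\Omega)\cap H^1_0(\Omega)$,
$|y_0|_{W^{2,p}(\Omega)}\le\rho_1$ and $|u|_{L^p(\omega\times(0,T))}\le\rho_1$,
then \eqref{NL} has exactly one solution in $W^{2,1}_p(Q)$, and
\begin{equation}\label{WP}
|y|_{W^{2,1}_p(Q)}+|y|_{C^{1,0}(\overline Q)}
\le C_1\big(|u|_{L^p(\omega\times(0,T))}+|y_0|_{W^{2,p}(\Omega)}\big).
\end{equation}
The same bound holds for \eqref{LIN}. We take $\rho_1$ sufficiently small in
terms of the quantities just listed, and $y_0$ always satisfies the above
conditions. For $0<\rho\le\rho_1$, $\alpha>0$ and $\beta\ge0$, put
$$
\Uad=\big\{u\in L^p(\omega\times(0,T))\ \big|\
|u|_{L^p(\omega\times(0,T))}\le\rho\big\},\qquad \nu=\beta/\alpha .
$$
Given a target $y_d\in L^2(Q)$, define
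\begin{align*}
J_1(u)&=\frac\alpha2\int_Q|y-y_d|^2dxdt+\frac\beta2\int_0^T\!\!\int_\omega u^2dxdt,\\
J_2(v)&=\frac\alpha2\int_Q|w-y_d|^2dxdt+\frac\beta2\int_0^T\!\!\int_\omega v^2dxdt,
\end{align*}
where $y$ solves \eqref{NL} and $w$ solves \eqref{LIN}. The problems to be
compared are
$$
{\bf(P_1)}\quad\min_{u\in\Uad}J_1(u)\qquad\text{and}\qquad
{\bf(P_2)}\quad\min_{v\in\Uad}J_2(v).
$$
In what follows, $(\ou,\oy)$ is any optimal pair of ${\bf(P_1)}$, and
$(\ov,\ow)$ is the unique optimal pair of ${\bf(P_2)}$. We measure the data by
$$
\delta=|y_0|_{W^{2,p}(\Omega)}+|y_d|_{L^4(Q)}\qquad\text{or}\qquad
\widehat\delta=|y_0|_{W^{2,p}(\Omega)}+|y_d|_{L^p(Q)} .
$$

This comparison was introduced by Liu, Wang and Zhang. For fixed $T$,
$\alpha$, $\beta>0$ and $\rho$, and for small $\widehat\delta$, they proved in
\cite[Theorem 1.1]{LWZ} that
\begin{equation}\label{old}
|\ou-\ov|_{L^2(\omega\times(0,T))}+|\oy-\ow|_{W^{2,1}_2(Q)}
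\le C\widehat\delta^{\,1+\theta}\quad\text{for some }\theta\in(0,1).
\end{equation}
When both optimal controls are interior points of $\Uad$, they obtained the
bound $C\widehat\delta^{\,2}$ in $L^p\times W^{2,1}_p$
\cite[Theorem 1.2]{LWZ}. Their sequel \cite{LWZ2} allows terminal constraints,
nonzero steady states and gradient-dependent coefficients, which we do not
treat. It again gives order $1+\theta$ in general and order two in the
interior case. In both papers the constants depend on $\alpha$, $\beta$ and
$T$. A second-order comparison for null controls is proved in \cite{KLZ}.
Related earlier work, for a fixed positive control cost, concerns expansions
of optimal regulators near an equilibrium (e.g., \cite{BKP,Lukes}) and
Lipschitz stability of optimal controls (e.g., \cite{MT}).

Our starting point is an estimate for the LQ problem alone. We say that
$\omega$ is of class $C^1$ if, near each boundary point, it is the region on
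one side of a $C^1$ graph. Terms with the factor $\sqrt\nu$ are omitted when
$\nu=0$.

\begin{proposition}\label{prop}
Let $\omega$ be of class $C^1$. There is a constant $C$, depending only on
$n,\Omega,\omega$ and $T_0$, such that for all $T\ge T_0$, $\nu\ge0$,
$\rho\in(0,\rho_1]$ and $y_d\in L^4(Q)$,
$$
|\ow|_{L^4(Q)}+\sqrt\nu\,|\ov|_{L^4(\omega\times(0,T))}
\le C\big(|y_0|_{L^4(\Omega)}+|y_d|_{L^4(Q)}\big).
$$
\end{proposition}

With $L^2$ in place of $L^4$, this follows at once from $J_2(\ov)\le J_2(0)$.
The usual way to raise the exponent is a bootstrap on the optimality system,
but it loses powers of $\nu$. Proposition \ref{prop} has no such loss, and it
leads to our main result.

\begin{theorem}\label{main}
Assume ${\bf(H)}$, and let $\omega$ be of class $C^1$. There is a constant
$C$, depending only on $n,p,\Omega,\omega,a^{ij},f$ and $T_0$, such that for
all $T\ge T_0$, $\alpha>0$, $\beta\ge0$, $\rho\in(0,\rho_1]$, all
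$y_0\in W^{2,p}(\Omega)\cap H_0^1(\Omega)$ with
$|y_0|_{W^{2,p}(\Omega)}\le\rho_1$ and all $y_d\in L^4(Q)$,
\begin{equation}\label{est1}
|\oy-\ow|_{L^2(Q)}+\sqrt\nu\,|\ou-\ov|_{L^2(\omega\times(0,T))}
+\min\{1,\sqrt\nu\}\,|\oy-\ow|_{W^{2,1}_2(Q)}\le C\delta^2
\end{equation}
and
\begin{equation}\label{est2}
0\le J_1(\ov)-J_1(\ou)\le C\alpha\delta^4 .
\end{equation}
\end{theorem}

The optimal controls may lie on the boundary of $\Uad$, and the target need not
be small. The first two terms of \eqref{est1} carry the same weights as the
cost. Estimate \eqref{est2} bounds the loss incurred when the LQ control is
applied to the quasi-linear equation.

If the weights and the horizon are fixed, no regularity of $\omega$ is needed.
The next theorem gives $\theta=1$ in \eqref{old} in the setting of \cite{LWZ}
(see also Remark \ref{radius}), uniformly in the radius.

\begin{theorem}\label{rough}
Assume ${\bf(H)}$, and fix $T\ge T_0$ and $\alpha,\beta>0$. There are
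constants $\rho_2\in(0,\rho_1]$ and $C$, both independent of
$\rho\in(0,\rho_1]$, such that $\widehat\delta\le\rho_2$ implies
$$
|\ou-\ov|_{L^2(\omega\times(0,T))}+|\oy-\ow|_{W^{2,1}_2(Q)}
\le C\widehat\delta^{\,2}.
$$
\end{theorem}

Our last result concerns the sharpness of these estimates.

\begin{theorem}\label{sharp}
Let $f=0$ and $y_0=0$, and let $(a^{ij}(s))$ be $1+2s$ times the identity for
$|s|\le1/4$.

\noindent$(1)$ For every $\omega$ there are $c,\nu_0>0$ with the following
property. For all $\rho\in(0,\rho_1]$ and $\nu\in(0,\nu_0]$, there is a
continuous target $y_d$ for which $\ov$ is a boundary point of $\Uad$ and
$$
|\oy-\ow|_{L^2(Q)}+\sqrt\nu\,|\ou-\ov|_{L^2(\omega\times(0,T))}
\ge c\,|y_d|^2_{L^4(Q)} .
$$
Moreover, with constants $c_q>0$ independent of $\rho$ and $\nu$,
\begin{equation}\label{norms}
|y_d|_{L^q(Q)}=c_q\,\rho\,\nu^{\frac12+\frac{n+2}4(\frac1q-\frac1p)},
\qquad 1\le q\le\infty .
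\end{equation}

\noindent$(2)$ Let $n=3$, $\Omega=\{|x|<3\}$ and
$\omega=\{(x',x_3)\mid 0<x_3<1,\ |x'|<x_3^p\}$. Fix $T$ and $\rho$. There is an
$h_*\in L^p(Q)$ such that, for the targets $y_d=\varepsilon h_*$,
$$
\varepsilon^{-2}|\oy-\ow|_{L^2(Q)}\to\infty\quad
\text{as }(\varepsilon,\nu)\to(0,0)\text{ with }\varepsilon>0,\ \nu\ge0.
$$
\end{theorem}

\begin{remark}\rm
Letting $\rho\to0$ in (1) shows that the order two in Theorems \ref{main} and
\ref{rough} cannot be raised. Letting $\nu\to0$ with $\rho$ fixed, we have
$|y_d|_{L^\infty(Q)}\to0$ and $|y_d|_{L^q(Q)}/|y_d|_{L^4(Q)}\to0$ for $q<4$.
Hence $L^4$ cannot be replaced in \eqref{est1} by $L^q$ with $q<4$, even for
uniformly small targets. By (2), Theorem \ref{main} is false for general open
sets $\omega$. We do not claim that $C^1$ is the weakest sufficient
regularity. A related obstruction is known for harmonic Bergman projections on
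nonsmooth domains \cite{CC}.
\end{remark}

\begin{remark}\rm
The proof of Proposition \ref{prop} separates two ranges of scales. At large
scales the control is effectively free, and the adjoint state is close to a
solution of a fourth-order Dirichlet problem outside $\omega$. At small scales
the coupling between state and adjoint state is of lower order. We treat the
large scales by the compactness method of Avellaneda and Lin \cite{AL}; see
\cite{NS} for large-scale estimates in fourth-order singular perturbations.
At the edges $\partial\omega\times\{0,T\}$ we use one-sided translations in
the spirit of Savar\'e \cite{Sav}. Uniformity in $T$ comes from exponential
weights, a familiar device in turnpike theory (e.g., \cite{GSS}).
\end{remark}

Section \ref{s2} contains the proof of Proposition \ref{prop}. In Section
\ref{s3} we derive Theorems \ref{main} and \ref{rough} by comparing the two
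costs directly. The examples of Theorem \ref{sharp} are constructed in Section
\ref{s4}. The Appendix treats well-posedness uniformly in $T$ and the existence
of optimal controls.

\section{Proof of Proposition \ref{prop}}\label{s2}

From now on controls are extended by zero to $Q$, and $|\cdot|_q$ is the norm
of $L^q(Q)$. We write
$$
P=\partial_t-\Delta,\qquad P^*=-\partial_t-\Delta,\qquad
R_\phi z=zP^*\phi-2\nabla\phi\cdot\nabla z,
$$
so that $P^*(\phi z)=\phi P^*z+R_\phi z$. We use the classical local and global
estimates for the heat equation \cite{LSU}. In particular, if $1<q<\infty$ and
$\varphi$ vanishes on $\Sigma$ and at $t=0$, then
\begin{equation}\label{MR}
|\varphi|_{W^{2,1}_q(Q)}\le C|P\varphi|_q,
\end{equation}
with $C$ independent of $T$ (see the Appendix). The same holds for $P^*$ if
$\varphi$ vanishes on $\Sigma$ and at $t=T$.

The adjoint state $z$ of ${\bf(P_2)}$ is defined by
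\begin{equation}\label{adj}
P^*z=y_d-\ow\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(\cdot,T)=0 .
\end{equation}
By convexity, optimality of $\ov\in\Uad$ is equivalent to
\begin{equation}\label{VI}
\int_Q(\nu\ov-z)(u-\ov)\,dxdt\ge0,\qquad\forall\,u\in\Uad .
\end{equation}
As in \cite[Section 2]{LWZ}, the equality case of H\"older's inequality gives a
number $\lambda\ge0$ such that
\begin{equation}\label{KKT}
z=\nu\ov+\lambda|\ov|^{p-2}\ov\quad\text{in }\omega\times(0,T).
\end{equation}
If $\nu>0$, this means that $\ov=\chi_\omega g(z)$, where
\begin{equation}\label{G}
g\text{ is odd, nondecreasing, Lipschitz, and concave on }[0,\infty).
\end{equation}
For every such $g$, the quotient $g(s)/s$ is nonincreasing for $s>0$, and
\begin{equation}\label{gb}
g(1)\min\{s,1\}\le g(s)\le g(1)\max\{s,1\},\qquad s\ge0 .
\end{equation}

We therefore consider any $g$ satisfying \eqref{G}, any $h\in L^\infty(Q)$ and
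any $w,z\in W^{2,1}_p(Q)$ such that
\begin{equation}\label{sys}
\begin{cases}
Pw=\chi_\omega g(z),\quad P^*z=h-w&\text{in }Q,\\
w=z=0&\text{on }\Sigma,\\
w(\cdot,0)=z(\cdot,T)=0&\text{in }\Omega.
\end{cases}
\end{equation}
Our goal is the estimate
\begin{equation}\label{goal}
|e|_4\le C|h|_4,\qquad\text{where } e=\big(w^2+\chi_\omega g(z)z\big)^{1/2}.
\end{equation}
In the rest of this section $\omega$ is of class $C^1$, and constants depend
only on $n,\Omega,\omega$ and $T_0$.

For $X=(x,t)$, set $\|X\|=\max\{|x|,|t|^{1/2}\}$,
$\Pi_r(X)=B_r(x)\times(t-r^2,t+r^2)$ and $\Pi_r=\Pi_r(0)$. Define
\begin{gather*}
[\varphi]_{X,r}=\Big(r^{-n-2}\int_{\Pi_r(X)\cap Q}\varphi^2\Big)^{1/2},\qquad
E(X,r)=[w]_{X,r}+r^{-2}[z]_{X,r},\\
d(x)=\dist(x,\partial\omega),\qquad\tau(t)=\min\{|t|,|T-t|,1\},\qquad
\kappa(A,r)=A^{-1}r^2g(Ar^2).
\end{gather*}
To \emph{rescale by $(X,r,A)$} means to compose $w/A$, $z/(Ar^2)$ and $h/A$
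with the map $(\xi,s)\mapsto(x+r\xi,t+r^2s)$. The rescaled functions satisfy
the equations in \eqref{sys} on the rescaled domain, with $g$ replaced by
$s\mapsto A^{-1}r^2g(Ar^2s)$. This function again satisfies \eqref{G}, and its
value at $1$ is $\kappa(A,r)$. Note that $\kappa$ is nonincreasing in $A$, and
that $\kappa(A,r)\le\operatorname{Lip}(g)\,r^4$.

We first study the problem which arises near $\partial\omega$ as
$\kappa\to\infty$. Let $I$ be one of $\R$, $(0,\infty)$ and $(-\infty,0)$.
Write $x=(x',x_n)$ and $D_r=\Pi_r\cap(\R^n\times I)$. Let $V$ consist of those
$\varphi\in W^{2,1}_2(\R^n\times I)$ which vanish for $x_n<0$ and, when
$I=(-\infty,0)$, also at $t=0$. We call $z$ a \emph{model solution} in $D_r$ if
\begin{equation}\label{model}
\phi z\in V\quad\text{and}\quad\int_{D_r}P^*z\,P^*(\phi\varphi)=0,
\qquad\forall\,\phi\in C_c^\infty(\Pi_r),\ \varphi\in V .
\end{equation}

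\begin{lemma}\label{lmodel}
There is a constant $C_0=C_0(n)$ such that every model solution in $D_{1/2}$
with $|z|_{L^2(D_{1/2})}\le1$ satisfies, for $0<\sigma\le1/8$,
$$
\sigma^{-\frac{n+2}2}\big(|P^*z|_{L^2(D_\sigma)}+\sigma^{-2}|z|_{L^2(D_\sigma)}\big)
\le\begin{cases}C_0&\text{if }I=\R,\\
C_0\,\sigma^{-1/2}\log(1/\sigma)&\text{otherwise.}\end{cases}
$$
\end{lemma}

\pf{Proof} In this proof $|\cdot|_2$ is the norm of $L^2(\R^n\times I)$, and
$w=-P^*z$. If $n=1$, the variable $x'$ is absent. We proceed in three steps.

\step1 For $\varphi\in V$, the term $2\int\varphi_t\Delta\varphi$ equals
$\int_{\R^n}|\nabla\varphi(x,0)|^2dx$ if $I=(0,\infty)$, and it vanishes in
the other two cases. Hence
\begin{equation}\label{coer}
|\varphi_t|_2^2+|D^2\varphi|_2^2\le|P^*\varphi|_2^2,\qquad\varphi\in V .
\end{equation}
Let $\phi$ be a cut-off function, and let $Z$ be the $L^2$ norm of $z$ on its
support. Testing \eqref{model} with $\phi^4z$ gives
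$|\phi^2P^*z|_2\le C(Z+|\phi\nabla z|_2)$. The same bound then holds for
$|P^*(\phi^2z)|_2$. An integration by parts gives
$$
|\phi\nabla z|_2^2\le Z|\Delta(\phi^2z)|_2+CZ|\phi\nabla z|_2 .
$$
With \eqref{coer}, these inequalities yield $|\phi^2z|_{W^{2,1}_2}\le CZ$.

Difference quotients of $z$ in $x'$ are model solutions in smaller cylinders,
and so are those in $t$ if $I=\R$. By induction, every derivative of $z$ in
these variables is a model solution and is bounded in $W^{2,1}_2(D_r)$ for
each $r<1/2$. The bound depends only on $n$, $r$ and the order of the
derivative.

By \eqref{model}, $Pw=0$ for $x_n>0$. If $I=(0,\infty)$, this remains true
after extending $w$ by zero to $t<0$, because the test functions need not
vanish at $t=0$.

\step2 Let $I=\R$, and put
$\mathcal B=\{|x'|<1/8,\ |x_n|<1/8,\ |t|<1/64\}$. For $x_n>0$ we have
$$
w_{x_nx_n}=w_t-\Delta_{x'}w,\qquad z_{x_nx_n}=w-z_t-\Delta_{x'}z .
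$$
Consider $w$, $z_t$, $\Delta_{x'}z$ and their derivatives of any order in
$(x',t)$. By Step 1 and the first identity, these functions and their second
$x_n$-derivatives are bounded in $L^2(\mathcal B\cap\{x_n>0\})$. The Sobolev
inequality shows that $w$, $z_t$ and $\Delta_{x'}z$ are bounded there. By the
second identity, so is $z_{x_nx_n}$. Since $z=z_{x_n}=0$ at $x_n=0$, we get
$|z|\le Cx_n^2$ in $\mathcal B$. This proves the first assertion.

\step3 Let $I$ be a half-line. Choose
$\phi=\phi_1(x',t)\phi_2(x_n)\in C_c^\infty(\Pi_{1/4})$ equal to $1$ on
$\mathcal B$, and put
$$
\zeta=\phi z,\qquad G=P^*\zeta,\qquad k_1=R_\phi z,\qquad
k_0=wP^*\phi+2\operatorname{div}(w\nabla\phi).
$$
We claim that
\begin{equation}\label{k}
|k_0|_2+|k_1|_2+|\partial_tk_1|_2\le C .
\end{equation}
Step 1 bounds all the terms except $\phi_{x_n}w_{x_n}$ and
$\phi_{x_n}z_{x_nt}$. These two are supported in $\{x_n\ge1/8\}$. Near their
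support, $\nabla w$ is bounded up to $t=0$ by the interior estimates for
$Pw=0$; for $I=(0,\infty)$ we use the zero extension from Step 1. The local
$W^{2,1}_2$ estimate for $P^*z_{x_n}=-w_{x_n}$, with zero final value if
$I=(-\infty,0)$, then bounds $z_{x_nt}$. This proves \eqref{k}.

Since $G=-\phi w+k_1$, identity \eqref{model} can be written as
\begin{equation}\label{loc}
\int GP^*\varphi=\int k_1P^*\varphi+\int k_0\varphi,\qquad\varphi\in V .
\end{equation}
For $0<s\le1$ and $t\in I$, let $F^s(t)=F(t+s)$ if $t+s\in I$, and $F^s(t)=0$
otherwise. Then $\zeta^s\in V$, $P^*\zeta^s=G^s$ and
$|\zeta-\zeta^s|_2\le Cs$. Moreover, $|G|_2^2-|G^s|_2^2=b^2$, where $b=0$ if
$I=(-\infty,0)$ and $b=|G|_{L^2(\R^n\times(0,s))}$ if $I=(0,\infty)$. A change
of variable gives
$$
\int k_1(G-G^s)=\int_{\{t-s\in I\}}\big(k_1(t)-k_1(t-s)\big)G
+\int_{\{t-s\notin I\}}k_1G\le Cs+Cs^{1/2}b .
$$
Here we used \eqref{k}, which also bounds $\sup_t|k_1(t)|_{L^2(\R^n)}$. Taking
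$\varphi=\zeta-\zeta^s$ in \eqref{loc}, we find
$$
\tfrac12|G-G^s|_2^2+\tfrac12b^2=\int G(G-G^s)\le Cs+Cs^{1/2}b .
$$
By \eqref{coer}, the function $\Xi=(\zeta_t,D^2\zeta)$ therefore satisfies
$|\Xi-\Xi^s|_2\le Cs^{1/2}$.

Let $\Lambda(s)$ be the $L^2$ norm of $\Xi$ on $\{t\in I,\ |t|<s\}$. The norm of
$\Xi$ on $\{t\in I,\ s<|t|<2s\}$ differs from $\Lambda(s)$ by at most
$Cs^{1/2}$. Thus $\sqrt2\Lambda(s)\le\Lambda(2s)+Cs^{1/2}$, and iteration gives
$\Lambda(s)\le Cs^{1/2}\log(2/s)$. The same estimate applies to the
$x'$-derivatives of $z$ of order at most $n$. By the Sobolev inequality in $x'$,
$$
\int_{D_\sigma}\big(z_t^2+|D^2z|^2\big)\le C\sigma^{n-1}\sigma^2\log^2(1/\sigma).
$$
Finally, $|z|_{L^2(D_\sigma)}\le C\sigma^2|z_{x_nx_n}|_{L^2(D_\sigma)}$, since
$z=0$ for $x_n<0$. The second assertion follows. \fin

We return to \eqref{sys}. The next lemma treats the scales at which $\kappa$ is
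large.

\begin{lemma}\label{llarge}
There are $\vartheta\in(0,1/8]$ and $K>1$ with the following property. Let
$X=(x,t)\in Q$, $0<r\le1/K$, $B_r(x)\subset\Omega$ and $A>0$. Suppose that
$$
E(X,r)\le A,\qquad[h]_{X,r}\le A/K,\qquad\kappa(A,r)\ge K .
$$
Then $E(X,\vartheta r)\le\vartheta^{-\gamma}A$ in each of the following cases:

\smallskip
{\rm(i)} $B_r(x)\subset\omega$, with $\gamma=0$;

{\rm(ii)} $d(x)\le r/K$ and $\tau(t)\ge r^2$, with $\gamma=1/5$;

{\rm(iii)} $d(x)\le r/K$ and $\tau(t)\le r^2/K$, with $\gamma=3/5$.
\end{lemma}

\pf{Proof} Fix $\vartheta\le1/8$ so small that
\begin{equation}\label{theta}
C_0<\vartheta^{-1/5}\quad\text{and}\quad
C_0\vartheta^{-1/2}\log(1/\vartheta)<\vartheta^{-3/5}.
\end{equation}
Suppose that no $K$ works. Then there are counterexamples with $K=k\to\infty$,
all belonging to the same case; the horizon may depend on $k$. Rescale them by
their $(X_k,r_k,A_k)$, and denote the results by $w_k,z_k,h_k,g_k,\omega_k$.

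Since $r_k\to0$ and $T_k\ge T_0$, at most one end of the rescaled time interval
lies in $[-1,1]$ for large $k$. Pass to a subsequence and translate time by
amounts tending to zero. All the functions are then defined on
$D_{3/4}=\Pi_{3/4}\cap(\R^n\times I)$, where $I$ is $\R$ or a fixed half-line.
We have $w_k=0$ at a left endpoint of $I$, and $z_k=0$ at a right endpoint. In
case (ii) we take $I=\R$, and in case (iii) the endpoint of $I$ is $0$.

In cases (ii) and (iii) we use that $\omega$ is of class $C^1$. After a
rotation, each compact subset of $\{x_n<0\}$ is eventually contained in
$\omega_k$, and each compact subset of $\{x_n>0\}$ is eventually disjoint from
$\omega_k$.

In $L^2(D_{3/4})$, the functions $w_k$ and $z_k$ have norm at most $1$, and
$h_k\to0$. The local estimate for $P^*z_k=h_k-w_k$ bounds $z_k$ in
$W^{2,1}_2(D_{1/2})$. Along a subsequence, $z_k\rightharpoonup z$ in this
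space, $z_k\to z$ and $\nabla z_k\to\nabla z$ in $L^2(D_{1/2})$, and
$w_k\rightharpoonup w=-P^*z$ in $L^2(D_{1/2})$.

Let $\varphi\in W^{2,1}_2(\R^n\times I)$ vanish outside a compact subset of
$\Pi_{1/2}$, and also at the right endpoint of $I$ if there is one. Then
\begin{equation}\label{weak}
\int w_kP^*\varphi=\int\chi_{\omega_k}g_k(z_k)\varphi .
\end{equation}
Taking $\varphi=\phi z_k$ with $0\le\phi\in C_c^\infty(\Pi_{1/2})$, we obtain
\begin{equation}\label{en}
\int\phi\big(w_k^2+\chi_{\omega_k}g_k(z_k)z_k\big)
=\int w_k(\phi h_k+R_\phi z_k)\longrightarrow\int wR_\phi z .
\end{equation}
By \eqref{gb}, $g_k(s)s\ge k\min\{s^2,|s|\}$.

In case (i), it follows that $z=0$ in $D_{1/2}$. Then \eqref{en} gives
$w_k\to0$ in $L^2(D_{1/4})$, which contradicts the assumed failure of the
conclusion.

In cases (ii) and (iii), it follows that $z=0$ for $x_n<0$. By \eqref{weak},
$\int wP^*\varphi=0$ whenever $\varphi$ is supported in $\{x_n>0\}$. By
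translation in $x_n$, this extends to all $\varphi$ as above which vanish for
$x_n<0$. Hence $z$ is a model solution. Testing \eqref{model} with $\phi z$
gives $\int wR_\phi z=\int\phi w^2$. So \eqref{en} implies
$\limsup\int\phi w_k^2\le\int\phi w^2$, and $w_k\to w$ strongly in
$L^2(D_{1/4})$. Passing to the limit in the violated inequality, we get
$$
\vartheta^{-\frac{n+2}2}\big(|w|_{L^2(D_\vartheta)}
+\vartheta^{-2}|z|_{L^2(D_\vartheta)}\big)\ge\vartheta^{-\gamma}.
$$
This contradicts Lemma \ref{lmodel} and \eqref{theta}. \fin

We keep these values of $\vartheta$ and $K$. When $\kappa\le K$, a pointwise
bound is available.

\begin{lemma}\label{lsmall}
Let $X=(x,t)\in Q$, $B_r(x)\subset\Omega$ and $A>0$. If
$$
E(X,r)\le A,\qquad\sup_{0<\sigma\le r}[h]_{X,\sigma}\le A,\qquad\kappa(A,r)\le K,
$$
then $e(X)\le CA$.
\end{lemma}

\pf{Proof} Rescaling divides $e$ by $A$, so we may take $X=0$ and $r=A=1$. Let
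$Q_\sigma$ be the part of $\Pi_\sigma$ in the rescaled domain. Put $U=|w|+|z|$
and $F=1+U+|h|$. By \eqref{gb}, $|Pw|+|P^*z|\le CF$ in $Q_1$.

Let $\phi\in C_c^\infty(\Pi_1)$ equal $1$ on $\Pi_{3/4}$. We apply Duhamel's
formula forward in time to $\phi w$ and backward in time to $\phi z$, using the
initial and final conditions in \eqref{sys}. We have
$$
P(\phi w)=\phi Pw+(\phi_t+\Delta\phi)w-2\operatorname{div}(w\nabla\phi).
$$
The last two terms vanish in $\Pi_{3/4}$, so their contribution on $Q_{1/2}$ is
at most $C|w|_{L^1(Q_1)}$. The same applies to $z$. Since the heat kernel is at
most $C\|\cdot\|^{-n}$,
$$
U(X')\le C+C\int_{Q_1}F(X'')\|X'-X''\|^{-n}dX'',\qquad X'\in Q_{1/2}.
$$
Set $M=\sup_{0<\sigma\le1}\sigma^{-n-2}\int_{Q_\sigma}U$. This number is finite
because $U$ is bounded. Considering separately $\|X''\|\ge2\sigma$ and
$\|X''\|<2\sigma$, one checks that
$$
\sigma^{-n-2}\int_{\Pi_\sigma}\|X'-X''\|^{-n}dX'\le C\|X''\|^{-n}.
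$$
We average the bound for $U$ and split $Q_\epsilon$ into dyadic shells. For
$0<\epsilon<1$ this gives
$$
M\le C+C\int_{Q_1}F(X'')\|X''\|^{-n}dX''\le C\epsilon^{-n}+C\epsilon^2(1+M).
$$
Choosing $\epsilon$ small, we get $M\le C$. By continuity $U(0)\le C$, and
\eqref{gb} gives $e(0)\le C$. \fin

\pf{Proof of Proposition \ref{prop}} The first three steps prove
\eqref{goal}, and the fourth deduces the proposition.

\step1 We derive a pointwise estimate. Let
$r_0=\min\{1/K,\dist(\omega,\Gamma)/3\}$ and $r_j=\vartheta^jr_0$. Define
\begin{gather*}
m(X,r)=\big[(d(x)+r)(\tau(t)+r^2)\big]^{-1/5},\qquad m(X)=m(X,0),\\
H_0(X)=\sup_{0<r\le r_0}\frac{[h]_{X,r}}{m(X,r)},\qquad H(X)=E(X,r_0)+H_0(X).
\end{gather*}
We claim that
\begin{equation}\label{pt}
e(X)\le Cm(X)H(X)\qquad\text{for all }X\in Q\text{ with }d(x)>0 .
\end{equation}
Fix such an $X$, and write $d,\tau,H$ for the values at $X$. If $H=0$, then $w$
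and $z$ vanish near $X$. So assume that $H>0$.

Call an index $j$ exceptional if $r_j/K<d<r_j$ or $r_j^2/K<\tau<r_j^2$. The
number of exceptional indices is bounded in terms of $K$ and $\vartheta$. Put
$\gamma_j=(n+6)/2$ for these indices, and
$$
\gamma_j=\tfrac15\mathbf 1_{\{d<r_j\}}+\tfrac25\mathbf 1_{\{\tau<r_j^2\}}
$$
for all others. Define $A_0=LH$ and $A_{j+1}=\vartheta^{-\gamma_j}A_j$, where
$L\ge1$. Multiplying the factors $\vartheta^{-\gamma_j}$, we find a constant
$C_2$, independent of $X$, $j$ and $L$, such that
\begin{equation}\label{Aj}
C_2^{-1}Lm(X,r_j)H\le A_j\le C_2Lm(X,r_j)H .
\end{equation}
We fix $L=\max\{1,KC_2\}$. Then $[h]_{X,r_j}\le A_j/K$ for every $j$.

Let $J$ be the first index for which $B_{r_J}(x)\cap\omega=\emptyset$ or
$\kappa(A_J,r_J)<K$. It exists because $\kappa(A,r)\le\operatorname{Lip}(g)r^4$.
We show by induction that
$$
E(X,r_j)\le A_j,\qquad0\le j\le J .
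$$
This is clear for $j=0$. Suppose that it holds for some $j<J$. The ball
$B_{r_j}(x)$ meets $\omega$, so it lies in $\Omega$. If $j$ is exceptional, we
use the trivial bound $E(X,\vartheta r)\le\vartheta^{-(n+6)/2}E(X,r)$. If $j$
is not exceptional and $d\ge r_j$, then $B_{r_j}(x)\subset\omega$, and case (i)
of Lemma \ref{llarge} applies. In the remaining situations, case (ii) or (iii)
applies with $\gamma=\gamma_j$. This completes the induction.

Suppose that $B_{r_J}(x)\cap\omega=\emptyset$. Then $|w|$, extended by zero
across $\Sigma$ and $t=0$, is a subsolution of the heat equation in
$B_{r_J}(x)\times(-\infty,T)$. The mean value inequality gives
$e(X)=|w(X)|\le C[w]_{X,r_J}\le CA_J$.

Otherwise $B_{r_J}(x)\subset\Omega$ and $\kappa(A_J,r_J)<K$. Recall that
$\kappa$ is nonincreasing in $A$, and that $[h]_{X,\sigma}\le m(X)H$ for
$\sigma\le r_0$. Hence Lemma \ref{lsmall} applies with $r=r_J$ and
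$A=A_J+m(X)H$. In both situations, \eqref{pt} follows from \eqref{Aj}.

\step2 We estimate $mH_0$. Let
$\mathcal M\varphi(X)=\sup_{r>0}r^{-n-2}\int_{\Pi_r(X)}|\varphi|$. We use the
Fefferman--Stein inequality \cite{FS}, whose covering proof applies without
change to parabolic cylinders: for $q>1$ and every weight $W\ge0$,
\begin{equation}\label{FS}
\int_{\R^{n+1}}(\mathcal M\varphi)^qW\le C(n,q)\int_{\R^{n+1}}|\varphi|^q\,\mathcal MW .
\end{equation}
Since $\partial\omega$ is a compact $C^1$ hypersurface, the set
$B_r(x)\cap\{d<s\}$ has measure at most $Csr^{n-1}$ for $s\le r$. From this and
the definition of $\tau$ we get, for each fixed $a\in(0,1)$ and all $r>0$,
$$
\int_{B_r(x)}d^{-a}\le Cr^n(d(x)+r)^{-a},\qquad
\int_{t-r^2}^{t+r^2}\tau^{-a}\le Cr^2\big(\tau(t)+\min\{r^2,1\}\big)^{-a}.
$$
The choices $a=4/5$ and $a=9/10$ give
$$
\mathcal M(m^4)\le Cm^4,\qquad
r^{-n-2}\int_{\Pi_r(X)}m^{9/2}\le Cm(X,r)^{9/2}\quad(r\le1).
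$$
Let $\varphi=(|h|/m)^{18/5}$ in $Q$, and $\varphi=0$ elsewhere. H\"older's
inequality with exponents $9/5$ and $9/4$ shows that
$[h]_{X,r}^2\le C(\mathcal M\varphi(X))^{5/9}m(X,r)^2$ for $r\le1$. By
\eqref{FS},
\begin{equation}\label{H0}
\int_Qm^4H_0^4\le C\int(\mathcal M\varphi)^{10/9}m^4
\le C\int\varphi^{10/9}m^4=C|h|_4^4 .
\end{equation}

\step3 We estimate $mE(\cdot,r_0)$. Let $2\mu$ be the first Dirichlet
eigenvalue of $-\Delta$ in $\Omega$. For fixed $t$, put
$\psi(s)=\exp(-\mu|s-t|)$ and $|\varphi|_\psi^2=\int_Q\psi\varphi^2$. By
\eqref{sys},
$$
\frac d{ds}\int_\Omega wz\,dx=\int_\Omega\big(\chi_\omega g(z)z+w^2-wh\big)dx .
$$
Multiply this identity by $\psi$, and multiply the equation for $z$ by $\psi z$.
Integrating, we get
$$
|w|_\psi\le|h|_\psi+\mu|z|_\psi,\qquad\tfrac32\mu|z|_\psi\le|h|_\psi+|w|_\psi .
$$
Hence $E(X,r_0)\le C|h|_\psi$. Since $\int_Q\psi\le2|\Omega|/\mu$, it follows that
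$$
E(X,r_0)^4\le C\int_Q\exp(-\mu|s-t|)\,h^4(\xi,s)\,d\xi ds .
$$
Moreover, $\int_Qm^4(x,t)\exp(-\mu|s-t|)\,dxdt\le C$, uniformly in $s$ and $T$.
Fubini's theorem gives $\int_Qm^4E(\cdot,r_0)^4\le C|h|_4^4$. Together with
\eqref{pt} and \eqref{H0}, this proves \eqref{goal}.

\step4 Let $Sv$ be the solution of \eqref{LIN} with zero initial value. Let
$w^0$ be the solution with zero control, and put $h=y_d-w^0$. Then
$\ow=w^0+S\ov$. By the exponential decay of the heat semigroup,
$|w^0|_4\le C|y_0|_{L^4(\Omega)}$.

Choose $h_k\in L^\infty(Q)$ with $h_k\to h$ in $L^4(Q)$, and put
$\nu_k=\nu+1/k$. Let $v_k$ minimize $|Sv-h_k|_2^2+\nu_k|v|_2^2$ over $\Uad$. By
\eqref{KKT}, $Sv_k$ and its adjoint state $z_k$ solve a system of the form
\eqref{sys}, and $v_kz_k\ge\nu_kv_k^2$. Thus \eqref{goal} gives
$$
|Sv_k|_4+\sqrt{\nu_k}\,|v_k|_4\le C|h_k|_4 .
$$
These functionals converge uniformly on $\Uad$ to $2J_2/\alpha$. So every weak
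limit point of $\{v_k\}$ in $L^p$ minimizes $J_2$, and hence equals $\ov$. The
proposition follows by weak lower semicontinuity of the norms. \fin

\section{Proofs of Theorems \ref{main} and \ref{rough}}\label{s3}

Put $B^{ij}(s)=\int_0^s(a^{ij}(\sigma)-a^{ij}(0))d\sigma$ and
$$
N(y)=\sum_{i,j=1}^n\big(B^{ij}(y)\big)_{x_ix_j}-f(y).
$$
Then \eqref{NL} reads $Py=\chi_\omega u+N(y)$. By \eqref{WP}, all admissible
states of both equations have $C^{1,0}(\overline Q)$ norm at most $2C_1\rho_1$,
and we may assume that $2C_1\rho_1\le1/4$. For such a state $y$ and any
$\varphi\in W^{2,1}_2(Q)$ vanishing on $\Sigma$, two integrations by parts give
\begin{equation}\label{parts}
\int_Q\varphi N(y)=\int_Q\Big(\sum_{i,j=1}^nB^{ij}(y)\varphi_{x_ix_j}-f(y)\varphi\Big).
\end{equation}
By ${\bf(H)}$, for $|s_1|,|s_2|\le1$,
\begin{equation}\label{quad}
|B^{ij}(s_1)-B^{ij}(s_2)|+|f(s_1)-f(s_2)|\le C(|s_1|+|s_2|)|s_1-s_2| .
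\end{equation}

Let $z$ be given by \eqref{adj}. For $u\in\Uad$, let $y^u$ be the solution of
\eqref{NL}, and set
$$
Y^u=y^u-\ow,\qquad\mathcal R(u)=\int_Qz\big(N(y^u)-N(\ow)\big).
$$
We write $Y=Y^{\ou}$ and $\widehat Y=Y^{\ov}$. The next lemma holds for every
open $\omega$.

\begin{lemma}\label{lcomp}
With constants depending only on $n,p,\Omega,a^{ij},f$ and $T_0$, one has
\begin{gather}
|\widehat Y|_2\le C|\ow|_4^2,\label{c1}\\
\frac12|Y|_2^2+\frac\nu2|\ou-\ov|_2^2+\frac{J_1(\ov)-J_1(\ou)}\alpha
\le\frac12|\widehat Y|_2^2+\mathcal R(\ou)-\mathcal R(\ov).\label{c2}
\end{gather}
Further, for every $u\in\Uad$,
\begin{gather}
|\mathcal R(u)|\le C\int_Q(|z|+|D^2z|)(|\ow|+|Y^u|)|Y^u|,\label{c3}\\
|Y^u|_{W^{2,1}_2(Q)}\le C\Big(|u-\ov|_2+\big|(|\ow|+|Y^u|)D^2\ow\big|_2
+|\nabla\ow|_4^2+|\ow|_4^2\Big).\label{c4}
\end{gather}
\end{lemma}

\pf{Proof} The function $Y^u$ has zero initial and boundary values, and
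\begin{equation}\label{Yeq}
PY^u=u-\ov+N(y^u).
\end{equation}
Let $P^*\varphi=\widehat Y$, with $\varphi=0$ on $\Sigma$ and at $t=T$. By
\eqref{parts}, \eqref{quad} and \eqref{MR},
$$
|\widehat Y|_2^2=\int_Q\varphi N(y^{\ov})\le C|y^{\ov}|_4^2|\widehat Y|_2
\le C\big(|\ow|_4^2+|\widehat Y|_\infty|\widehat Y|_2\big)|\widehat Y|_2 .
$$
Since $|\widehat Y|_\infty\le4C_1\rho_1$, the last term is absorbed for small
$\rho_1$. This proves \eqref{c1}.

By \eqref{adj} and \eqref{Yeq},
$\int_Q(\ow-y_d)Y^u=-\int_Qz\,(u-\ov+N(y^u))$. Expanding the squares in $J_1$,
we get
$$
\frac{J_1(u)-J_2(\ov)}\alpha=\frac12|Y^u|_2^2+\frac\nu2|u-\ov|_2^2
+\int_Q(\nu\ov-z)(u-\ov)-\int_QzN(y^u).
$$
Subtract this identity for $u=\ov$ from the one for $u=\ou$, and use
\eqref{VI}. This gives \eqref{c2}. Estimate \eqref{c3} follows from
\eqref{parts} and \eqref{quad}.

Finally, $|N(y)|\le C(|y||D^2y|+|\nabla y|^2+y^2)$ pointwise. Hence
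$$
|N(y^u)|\le C\big((|\ow|+|Y^u|)|D^2\ow|+|\nabla\ow|^2+\ow^2\big)
+C\rho_1\big(|D^2Y^u|+|\nabla Y^u|+|Y^u|\big).
$$
We apply \eqref{MR} with $q=2$ to \eqref{Yeq}, and absorb the terms containing
$\rho_1$. This proves \eqref{c4}. \fin

\pf{Proof of Theorem \ref{main}} Since $p>n+2$, we have
$W^{2,p}(\Omega)\subset W^{3/2,4}(\Omega)$. The uncontrolled solution of
\eqref{LIN} therefore satisfies $|w^0|_{W^{2,1}_4(Q)}\le C\delta$. By
Proposition \ref{prop} and \eqref{MR},
\begin{equation}\label{four}
|\ow|_4+|z|_{W^{2,1}_4(Q)}+\min\{1,\sqrt\nu\}\,|\ow|_{W^{2,1}_4(Q)}\le C\delta .
\end{equation}
As $|Y^u|_\infty\le1$, we have $|Y^u|_4\le|Y^u|_2^{1/2}$. Now \eqref{c3},
\eqref{four} and Young's inequality give
$$
|\mathcal R(u)|\le C\delta^2|Y^u|_2+C\delta|Y^u|_2^{3/2}
\le\tfrac14|Y^u|_2^2+C\delta^4 .
$$
By \eqref{c1}, $|\widehat Y|_2\le C\delta^2$. Thus \eqref{c2} yields
\begin{equation}\label{key}
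\frac14|Y|_2^2+\frac\nu2|\ou-\ov|_2^2+\frac{J_1(\ov)-J_1(\ou)}\alpha\le C\delta^4 .
\end{equation}
The three terms on the left are nonnegative. This proves \eqref{est2} and
bounds the first two terms of \eqref{est1}. It also gives $|Y|_4\le C\delta$.

For the third term of \eqref{est1}, we may assume that $\nu>0$. Since $\ow=0$
on $\Sigma$,
$$
|\nabla\ow|_4^4=-\int_Q\ow\operatorname{div}\big(|\nabla\ow|^2\nabla\ow\big)
\le C|\ow|_4|\nabla\ow|_4^2|D^2\ow|_4 .
$$
Consequently, \eqref{c4} implies
$$
|Y|_{W^{2,1}_2(Q)}\le C|\ou-\ov|_2+C\delta\,|\ow|_{W^{2,1}_4(Q)} .
$$
Multiplying by $\min\{1,\sqrt\nu\}$ and using \eqref{four} and \eqref{key}, we
obtain \eqref{est1}. \fin

\pf{Proof of Theorem \ref{rough}} Here constants may depend on $T$, $\alpha$ and
$\beta$, but not on $\rho$. The inequality $J_2(\ov)\le J_2(0)$ gives
$|\ow|_2\le C\widehat\delta$. By \eqref{KKT}, $|\ov|\le|z|/\nu$ pointwise. Using
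\eqref{MR} and the compactness of the embedding of $W^{2,1}_p(Q)$ into
$L^p(Q)$, we get
$$
|\ow|_{W^{2,1}_p(Q)}\le C\big(\widehat\delta+|z|_p\big)
\le C\big(\widehat\delta+|\ow|_p\big)
\le\tfrac12|\ow|_{W^{2,1}_p(Q)}+C\big(\widehat\delta+|\ow|_2\big).
$$
Therefore
\begin{equation}\label{pb}
|\ov|_p+|\ow|_{W^{2,1}_p(Q)}+|\ow|_{C^{1,0}(\overline Q)}+|z|_{W^{2,1}_p(Q)}
\le C\widehat\delta .
\end{equation}
Let $q=2p/(p-2)$. Since $q<2(n+2)/n$, we have $W^{2,1}_2(Q)\subset L^q(Q)$.
Hence $|Y^uD^2\ow|_2\le C\widehat\delta\,|Y^u|_{W^{2,1}_2(Q)}$. For small
$\widehat\delta$, estimate \eqref{c4} becomes
\begin{equation}\label{Yb}
|Y^u|_q+|Y^u|_{W^{2,1}_2(Q)}\le C\big(|u-\ov|_2+\widehat\delta^{\,2}\big).
\end{equation}
By \eqref{c3} and H\"older's inequality with exponents $p$, $q$ and $2$,
$$
|\mathcal R(u)|\le C\widehat\delta\big(\widehat\delta+|u-\ov|_2\big)|Y^u|_2
\le\tfrac14|Y^u|_2^2+C\widehat\delta^{\,4}+C\widehat\delta^{\,2}|u-\ov|_2^2 .
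$$
We insert this bound and \eqref{c1} into \eqref{c2}, and choose $\rho_2$ so that
$C\rho_2^2\le\nu/4$. Then $|\ou-\ov|_2\le C\widehat\delta^{\,2}$, and
\eqref{Yb} completes the proof. \fin

\begin{remark}\rm
By \eqref{pb}, if all parameters are fixed and $\beta>0$, then $\ov$ is an
interior point of $\Uad$ for all sufficiently small $\widehat\delta$. On a
fixed horizon, the constraint in ${\bf(P_2)}$ can thus stay active as
$\widehat\delta\to0$ only if $\rho$ or $\nu$ degenerates. This is why
uniformity in these parameters matters in the boundary case.
\end{remark}

\begin{remark}\label{radius}\rm
For fixed $T$ and sufficiently small data, both theorems hold for any $\rho_1$
for which \eqref{NL} is well posed and \eqref{WP} is valid, as in \cite{LWZ}.
Indeed, the absorptions in Lemma \ref{lcomp} are needed only for $u=\ou$ and
$u=\ov$. They require only that $\oy$, $\ow$ and $y^{\ov}$ be small in
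$C^{1,0}(\overline Q)$. Let the data tend to zero, with $\alpha,\beta,\rho$
varying arbitrarily. The three states are bounded in $W^{2,1}_p(Q)$, hence
precompact in $C^{1,0}(\overline Q)$. Comparison with the zero control gives
$\oy,\ow\to0$ in $L^2(Q)$. Then $\ov=P\ow\rightharpoonup0$. So every limit of
$y^{\ov}$ solves \eqref{NL} with zero data, and therefore vanishes.
\end{remark}

\section{Proof of Theorem \ref{sharp}}\label{s4}

All admissible states are bounded by $1/4$, so that $N(y)=\Delta(y^2)$. We test
\eqref{Yeq} for $u=\ou$ with $\varphi\in C_c^\infty(Q)$, and use
$|\oy^2-\ow^2|\le|Y|$. This gives
\begin{equation}\label{low}
\Big|\int_Q\ow^2\Delta\varphi\Big|
\le C|Y|_2|\varphi|_{W^{2,1}_2(Q)}+|\ou-\ov|_2|\chi_\omega\varphi|_2 .
\end{equation}
It is therefore enough to construct suitable solutions of the LQ problem.

\pf{Proof of (1)} Fix $x_0\in\omega$ and $0\ne\psi\in C_c^\infty(\Pi_1)$. Put
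$\ell=\nu^{1/4}$ and $X_0=(x_0,T_0/2)$. For small $\nu_0$, we have
$\Pi_\ell(X_0)\subset\omega\times(0,T)$. Write
$F_\ell(x,t)=F((x-x_0)/\ell,(t-T_0/2)/\ell^2)$, and let
$\Theta=P\psi+|P\psi|^{p-2}P\psi$. This function is of class $C^2$, because
$p>3$. Set
$$
w=A\psi_\ell,\qquad v=A\ell^{-2}(P\psi)_\ell,\qquad z=A\ell^2\Theta_\ell,\qquad
y_d=A(\psi+P^*\Theta)_\ell ,
$$
where $A=\rho\,\ell^{2-(n+2)/p}/|P\psi|_{L^p(\Pi_1)}$.

Then $Pw=v$, $P^*z=y_d-w$ and $|v|_p=\rho$. Also,
$z=\nu v+\lambda|v|^{p-2}v$ for some $\lambda>0$. By H\"older's inequality,
\eqref{VI} holds, and so $(\ov,\ow)=(v,w)$. The function $\psi+P^*\Theta$ is not
zero, since its integral against $\psi$ is positive. This gives \eqref{norms}.

Now take $\varphi=(\psi^2)_\ell$ in \eqref{low}. The left side equals
$A^2\ell^n\int|\nabla(\psi^2)|^2$, while
$$
|\varphi|_{W^{2,1}_2(Q)}+\nu^{-1/2}|\varphi|_2\le C\ell^{(n-2)/2}.
$$
Hence $|Y|_2+\sqrt\nu\,|\ou-\ov|_2\ge cA^2\ell^{(n+2)/2}$. The right side is a
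fixed positive multiple of $|y_d|_4^2$. \fin

\pf{Proof of (2)} Let $\mathcal S$ be the closure in $L^2(Q)$ of
$\{Sv\mid v\in L^p(\omega\times(0,T))\}$. We construct a target in $L^p(Q)$
whose orthogonal projection onto $\mathcal S$ behaves like $1/|x|$ at the tip of
the cusp. Fix $0\ne b\in C_c^\infty(0,T)$, and fix $\phi\in C_c^\infty(B_1(0))$
equal to $1$ near the origin.

\step1 Let $w_1$ have zero initial and boundary values, and satisfy
$$
Pw_1=-\frac{b'\phi}{|x|}+b\Big(2\nabla\phi\cdot\nabla\frac1{|x|}+\frac{\Delta\phi}{|x|}\Big).
$$
The right side lies in $L^q(Q)$ for $5/2<q<3$. Thus
$w_1\in W^{2,1}_q(Q)\subset L^\infty(Q)$. The function $w_*=b\phi/|x|+w_1$
belongs to $L^2(Q)$, and $Pw_*$ is $4\pi b(t)$ times the Dirac mass at $x=0$.

Choose probability densities $\eta_j\in C_c^\infty(\omega\cap B_{1/j}(0))$. Given
$F\in L^2(Q)$, let $P^*\varphi=F$ with zero final and boundary values. Since
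$H^2(\Omega)\subset C^{1/2}(\overline\Omega)$,
$$
\Big|\int_Q\big(S(4\pi b\eta_j)-w_*\big)F\Big|
=4\pi\Big|\int_Qb\,\eta_j\big(\varphi(x,t)-\varphi(0,t)\big)\Big|
\le Cj^{-1/2}|F|_2 .
$$
Hence $w_*\in\mathcal S$.

\step2 Let $\Phi=(|x|-x_3)/2$, so that $\Delta\Phi=1/|x|$. Take
$\xi\in C^\infty(\R)$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
Put $\zeta(x)=\xi(|x'|/x_3^p)$ for $x_3>0$, and $\zeta(x)=1$ for $x_3\le0$. This
function is smooth away from the origin and vanishes on $\omega$. On the set
$\omega'=\{0<x_3<1,\ |x'|\le2x_3^p\}$, we have
$$
|\Phi|\le Cx_3^{2p-1},\qquad|\nabla\Phi|\le Cx_3^{p-1},\qquad
|\nabla\zeta|\le Cx_3^{-p},\qquad|D^2\zeta|\le Cx_3^{-2p}.
$$
Hence $\nabla(\zeta\Phi)$ is bounded and $|D^2(\zeta\Phi)|\le C/|x|$ in
$B_1(0)\setminus\{0\}$. In particular, $\zeta\Phi\in H^2(B_1(0))$.

In this ball, $\Delta(\zeta\Phi)-1/|x|$ vanishes outside $\omega'$ and is at most
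$C/x_3$ in absolute value on $\omega'$. It belongs to $L^p$, because
$\int_{\omega'}x_3^{-p}dx<\infty$. Put $z_*=b\phi\zeta\Phi$. Then
$P^*z_*+b\phi/|x|\in L^p(Q)$, and therefore
$$
h_*=w_*+P^*z_*\in L^p(Q).
$$
For every control $v$, we have $\int_Q(P^*z_*)\,Sv=\int_Q\chi_\omega z_*v=0$. So
$h_*-w_*$ is orthogonal to $\mathcal S$.

\step3 Let $y_d=\varepsilon h_*$, and fix $v\in L^p(\omega\times(0,T))$. For
small $\varepsilon$, the control $\varepsilon v$ is admissible. The inequality
$J_2(\ov)\le J_2(\varepsilon v)$ and the orthogonality in Step 2 give
$$
|\varepsilon^{-1}\ow-w_*|_2^2\le|Sv-w_*|_2^2+\nu|v|_2^2 .
$$
By Step 1, it follows that $\varepsilon^{-1}\ow\to w_*$ in $L^2(Q)$ as
$(\varepsilon,\nu)\to(0,0)$. If $0\ne\varphi\in C_c^\infty(Q)$ vanishes on
$\omega\times(0,T)$, then \eqref{low} yields
\begin{equation}\label{liminf}
\liminf_{(\varepsilon,\nu)\to(0,0)}\varepsilon^{-2}|Y|_2
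\ge\frac{c}{|\varphi|_{W^{2,1}_2(Q)}}\Big|\int_Qw_*^2\Delta\varphi\Big| .
\end{equation}
Take $\varphi=b^2(t)\varphi_0(x/\ell)$ with $\ell$ small, where
$\varphi_0\in C_c^\infty(\{x_3<0\})$ is nonnegative and not zero. Since
$\Delta|x|^{-2}=2|x|^{-4}$ and $w_1$ is bounded,
$$
\int_Qw_*^2\Delta\varphi\ge c\,\ell^{-1}-C,\qquad
|\varphi|_{W^{2,1}_2(Q)}\le C\ell^{-1/2}.
$$
Thus the right side of \eqref{liminf} tends to infinity as $\ell\to0$. \fin

\section{Appendix}

Here we check that the standard facts used above hold uniformly in $T\ge T_0$,
and that optimal controls exist also when $\beta=0$.

\pf{Proof of \eqref{MR} and \eqref{WP}} On a time interval of fixed length,
\eqref{MR} is \cite[Chapter IV, Theorem 9.1]{LSU}. The Dirichlet heat semigroup
decays exponentially in $L^q(\Omega)$. So Young's inequality gives
$|\varphi|_q\le C|P\varphi|_q$, with $C$ independent of $T$. Multiply $\varphi$
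by a partition of unity in time, subordinate to intervals of fixed length. Apply
the estimate on each interval and sum the $q$-th powers. This gives
$|\varphi|_{W^{2,1}_q(Q)}\le C(|P\varphi|_q+|\varphi|_q)$, and hence \eqref{MR}.

In the same way, $|w^0|_{W^{2,1}_q(Q)}\le C|y_0|_{W^{2-2/q,q}(\Omega)}$ for
$q=4$ and $q=p$. Restriction to intervals of length $T_0$ shows that the
embedding $W^{2,1}_p(Q)\subset C^{1,0}(\overline Q)$ is also uniform in $T$.

By ${\bf(H)}$, if $y_1,y_2\in W^{2,1}_p(Q)$ have $C^{1,0}(\overline Q)$ norm at
most $1$, then
$$
|N(y_1)-N(y_2)|_p\le C\big(|y_1|_{W^{2,1}_p(Q)}+|y_2|_{W^{2,1}_p(Q)}\big)
|y_1-y_2|_{W^{2,1}_p(Q)} .
$$
Map $y$ to the solution $\widetilde y$ of $P\widetilde y=\chi_\omega u+N(y)$ with
the initial and boundary values in \eqref{NL}. For small $\rho_1$, this map is a
contraction of a ball of radius $C(|u|_p+|y_0|_{W^{2,p}(\Omega)})$ in
$W^{2,1}_p(Q)$. Its fixed point solves \eqref{NL} and satisfies \eqref{WP}. Any
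two solutions in $W^{2,1}_p(Q)$ are bounded together with their gradients. They
coincide by the energy estimate for their difference and Gronwall's inequality.
\fin

\begin{lemma}
For every $\beta\ge0$, problem ${\bf(P_1)}$ has an optimal control, and
${\bf(P_2)}$ has exactly one.
\end{lemma}

\pf{Proof} We argue as in the Appendix of \cite{LWZ}. A minimizing sequence has
a subsequence which converges weakly in $L^p$ to an element of $\Uad$. By
\eqref{WP}, the states may be assumed to converge weakly in $W^{2,1}_p(Q)$ and
strongly in $C^{1,0}(\overline Q)$. The limit solves the state equation, and it
is optimal by lower semicontinuity. Since $S$ is injective, $J_2$ is strictly
convex even for $\beta=0$, which gives uniqueness. \fin

\end{document}
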